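\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RDAD}{\mathit{RDAD}}

\title{A Short Proof of the Stability of the\\ Robust Density-Aware Distance (RDAD) Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the stability theorem of Siu, Samorodnitsky, Yu and Yao for the Robust Density-Aware Distance (RDAD) filtration. The original proof transports the minimizers of a variational problem, and it controls the change of weight by covering space with three regions and balancing the resulting errors. Here the first step is replaced by a comparison of quantile functions, and the second by two inequalities in one real variable. The shorter argument needs fewer hypotheses. It also improves the exponent of the sup-norm error, and an example shows that the new exponent is optimal in every dimension greater than one.
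\end{abstract}

\section{Introduction}

Topological data analysis describes a dataset through its components, loops and cavities. These are usually read off from the sublevel sets of a distance function, where small holes are short-lived and a few outliers can destroy large ones. The \emph{distance-to-measure (DTM)} of Chazal, Cohen-Steiner and M\'erigot \cite{CCM} addresses outliers, and weighted or density-scaled filtrations \cite{Bell,Hickok} address differences in scale. The \emph{Robust Density-Aware Distance (RDAD)} of Siu, Samorodnitsky, Yu and Yao \cite{SSYY} combines the two ideas.

The robustness of this filtration rests on Theorem 5 of \cite{SSYY}. For densities $f$ and $\tilde f$ on $\R^D$ satisfying suitable conditions, it bounds the difference of their RDAD functions on a compact set by a multiple of
\[
m^{-1/r}\Big(W_p(f,\tilde f)+\|f-\tilde f\|_\infty^{\gamma_0}\Big),
\qquad \gamma_0=\frac{D+r}{(D+1)(r+1)},
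\]
where $m$ is the mass parameter and $2<r<p\le\infty$. The theorem is harder than its DTM counterparts \cite{CCM,CFL} because the density enters twice. It distributes the mass, and it also supplies a weight $f^{1/D}$, which for $D>1$ does not depend on $f$ in a Lipschitz manner where $f$ is small. The proof in \cite{SSYY}, which is the only one we know of, rests on five lemmas.

In the present work, the theorem is proven in about a page. The proof has one lemma, a classical fact about quantile functions, whose proof is included. No result of \cite{SSYY} is assumed.

The proof recovers the theorem in full. It needs no separate tail condition and no smallness condition, and it allows exponents larger than $\gamma_0$. See Theorem \ref{thm:stability} and Corollary \ref{cor:original}.

The proof loses nothing in the exponent. For $D\ge2$ it allows exponents arbitrarily close to $1/D+1/r$, and at $1/D+1/r$ the bound is false. See Proposition \ref{prop:sharp}.

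Section \ref{sec:background} fixes definitions, and Section \ref{sec:approach} explains the approach and its sources. The results are stated in Section \ref{sec:properties}, which also covers the other theorem of \cite{SSYY}, on prolonged persistence. Sections \ref{sec:discussion} and \ref{sec:conclusion} compare the two proofs and conclude. The proofs are in Appendix \ref{sec:proofs}.

\section{Background}
\label{sec:background}

We recall couplings and quantile functions in Section \ref{sec:quantiles}, and the RDAD filtration in Section \ref{sec:rdad}.

\subsection{Couplings and Quantile Functions}
\label{sec:quantiles}

For a random vector $V$, we write $\|V\|_p$ for the $L^p$ norm of its Euclidean length $|V|$. The \emph{moments} of $V$, or of its density, are the numbers $E|V|^q$ with $1\le q<\infty$. A \emph{coupling} of two densities $f$ and $\tilde f$ is a pair $(X,\tilde X)$ of random vectors on one probability space with these respective densities. The \emph{Wasserstein distance} $W_p(f,\tilde f)$ is the infimum of $\|X-\tilde X\|_p$ over all couplings.

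The \emph{quantile function} of a real random variable with distribution function $F$ is $Q(q)=\inf\{t:F(t)\ge q\}$, for $0<q<1$. It is finite and nondecreasing, and
\begin{equation}\label{eq:inverse}
Q(q)\le t\quad\text{if and only if}\quad q\le F(t).
\end{equation}

\subsection{The RDAD Filtration}
\label{sec:rdad}

\begin{definition}[RDAD \cite{SSYY}]\label{def:rdad}
Let $X$ have density $f$ on $\R^D$, let $x\in\R^D$, and let $0<m<1$. Let $Q$ be the quantile function of the \emph{weighted distance} $Y=f(X)^{1/D}|X-x|$. Then
\[
\RDAD(x;f,m)=\Big(\frac1m\int_0^m Q(q)^2\,dq\Big)^{1/2}.
\]
\end{definition}

The RDAD filtration is the family of sublevel sets of this function of $x$. Two functions that differ by at most $\varepsilon$ on a set have $\varepsilon$-interleaved sublevel filtrations there. Stability of the filtration therefore follows from a sup-norm estimate.

\section{Proposed Approach}
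\label{sec:approach}

The proof has two ingredients.

\paragraph{Comparison on the Line}
RDAD is a norm of a quantile function, and passing from random variables to their quantile functions does not increase $L^r$ distances. Hence it is enough to bound $\|Y-\tilde Y\|_r$, where $Y$ and $\tilde Y$ are the weighted distances of a coupled pair $(X,\tilde X)$. This quantity is symmetric in the two densities and does not involve $m$. For the DTM, the reduction to the line was used by Chazal, Massart and Michel \cite[Appendix A]{CMM}. The fact about quantile functions is the optimality of the monotone coupling; see \cite{BL}.

\paragraph{Relative Error of the Weight}
As in \cite{SSYY}, we pass from $Y$ to $\tilde Y$ by first moving the point and then changing the weight. Moving the point is handled, as it is there, by H\"older's inequality. The difficulty lies in changing the weight. We measure this change through the ratio $f/\tilde f$, which gives the single bound
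\[
|f^{1/D}-\tilde f^{1/D}|\le |f-\tilde f|^{\gamma}\,\tilde f^{\,1/D-\gamma}
\qquad(1/D\le\gamma\le1)
\]
wherever $\tilde f>0$. The last factor may be large where $\tilde f$ is small, but $\tilde X$ seldom falls there. Taking the $r^{th}$ moment leaves the power $\tilde f^{\,1+r/D-r\gamma}$, whose exponent is positive exactly when $\gamma<1/D+1/r$. Fractional powers of a density are controlled by its moments. This last principle is familiar from bounds on R\'enyi entropy \cite{Reeves}, and the case we need takes one line.

\section{Properties}
\label{sec:properties}

We state the stability theorem in Section \ref{sec:robustness} and examine its exponent in Section \ref{sec:sharpness}. Section \ref{sec:persistence} concerns prolonged persistence. Neither of the last two subsections is needed for the first.

\subsection{Robustness}
\label{sec:robustness}

\begin{theorem}[Stability]\label{thm:stability}
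Let $f$ and $\tilde f$ be densities on $\R^D$. Assume that $f^{1/D}$ is $L$-Lipschitz and bounded by $L$, and that all moments of $\tilde f$ are finite. Let $2\le r<p\le\infty$, and let $\gamma\in[1/D,1]$ satisfy $\gamma<1/D+1/r$. Then for every $0<m<1$ and every compact set $K$,
\[
\sup_{x\in K}\big|\RDAD(x;f,m)-\RDAD(x;\tilde f,m)\big|
\le\frac{A}{m^{1/r}}\Big(W_p(f,\tilde f)+\|f-\tilde f\|_\infty^{\gamma}\Big),
\]
where $A$ depends only on $L,D,K,p,r,\gamma$ and the moments of $\tilde f$.
\end{theorem}

The original theorem is a special case.

\begin{corollary}[Theorem 5 of \cite{SSYY}]\label{cor:original}
Let $f,\tilde f,p,r$ be as in Theorem \ref{thm:stability}, and assume $\|f-\tilde f\|_\infty\le1$. Then the same bound holds with the exponent
\[
\gamma_0=\frac{D+r}{(D+1)(r+1)}
\]
in place of $\gamma$, and with a constant that depends only on $L,D,K,p,r$ and the moments of $\tilde f$.
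\end{corollary}

The statement in \cite{SSYY} also assumes that $r>2$, that $W_p(f,\tilde f)\le1$, that $f$ has finite moments, and that both densities obey a polynomial tail bound of order at least $D^2-D$. These assumptions are not used here.

\subsection{Optimality of the Exponent}
\label{sec:sharpness}

When $D=r=3$, for instance, $\gamma_0$ is $3/8$, whereas Theorem \ref{thm:stability} allows exponents arbitrarily close to $2/3$. One cannot go further.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $D\ge2$ and $2\le r<p\le\infty$. Then Theorem \ref{thm:stability} is false for $\gamma=1/D+1/r$. It fails for $K=\{0\}$, one fixed density $f$, and densities $\tilde f$ that have the same moments as $f$ and converge to $f$ both in $W_\infty$ and in the sup-norm.
\end{proposition}

\subsection{Prolonged Persistence}
\label{sec:persistence}

The lower bounds on persistence in \cite{SSYY} are derived from the following comparison with a weighted distance to the dense regions. It too can be read directly from Definition \ref{def:rdad}.

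\begin{theorem}[Theorem 1 of \cite{SSYY}]\label{thm:persistence}
Let $X$ have a bounded density $f$. For $i=1,\dots,k$, let $t_i\ge0$, and let $\Omega_i$ be a connected component of $\{f\ge t_i\}$ with $f=t_i$ on $\partial\Omega_i$. Put $\Omega=\bigcup_i\Omega_i$ and $g(x)=\min_i t_i^{1/D}d(x,\Omega_i)$. Assume that $P(X\notin\Omega)\le m/2$, and that for some $a>1$ and $\rho_m>0$,
\begin{equation}\label{eq:local}
P\big(|X-z|\le\rho_m,\ f(X)\le af(z)\big)\ge m\quad\text{for all }z\in\Omega.
\end{equation}
Then, at all points $x$,
\[
g(x)/\sqrt2\le\RDAD(x;f,m)\le a^{1/D}g(x)+\|f\|_\infty^{1/D}\rho_m.
\]
\end{theorem}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem \ref{thm:stability} shares with \cite{SSYY} the use of a coupling, the separation of the two sources of error, and the estimate of the easier one. It differs in two places.

In \cite{SSYY}, RDAD is first rewritten as a minimum over submeasures of mass $m$ (Lemma 8 there). A minimizer is transported by a subcoupling (Lemma 14), a H\"older inequality for submeasures is applied (Lemma 12), and the argument is run a second time, with modifications, for the opposite inequality. All of this is replaced by \eqref{eq:reduction} and Lemma \ref{lem:quantile}.

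The longest lemma in the original proof is Lemma 15, on the change of weight. It covers space by three regions and estimates each differently, using Markov's inequality on one and a spatial truncation on another. A threshold, a radius and a H\"older exponent are then tuned against each other. All of this is replaced by \eqref{eq:root} and \eqref{eq:power}, with no regions and no errors to balance. The exponent $\gamma_0$ turns out to be a product of that tuning.

Proposition \ref{prop:sharp} concerns bounds that are uniform in $m$. We make no claim about the best exponent for a fixed $m$, or for $D=1$.

\section{Conclusion}
\label{sec:conclusion}

Both theorems of \cite{SSYY} follow from the quantile definition of RDAD, without its variational characterization. For stability, measuring the change of weight in relative terms removes the main technical step and yields the optimal exponent when $D\ge2$.

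\appendix

\section{Proofs}
\label{sec:proofs}

The proof of stability is entirely contained in Section \ref{sec:proof_stability}. Its one lemma is proven after it is used.

\subsection{Proofs of Theorem \ref{thm:stability} and its Corollary}
\label{sec:proof_stability}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Fix $x\in K$ and any coupling $(X,\tilde X)$ of $f$ and $\tilde f$. Put $w(y)=1+|y-x|$ and
\[
Y=f(X)^{1/D}|X-x|,\qquad
Z=f(\tilde X)^{1/D}|\tilde X-x|,\qquad
\tilde Y=\tilde f(\tilde X)^{1/D}|\tilde X-x|.
\]
Let $Q$ and $\tilde Q$ be the quantile functions of $Y$ and $\tilde Y$. Under the uniform probability measure on $(0,m)$, the two RDAD values are the $L^2$ norms of $Q$ and $\tilde Q$, and the $L^2$ norm is at most the $L^r$ norm. The triangle inequality and Lemma \ref{lem:quantile} below therefore give
\begin{equation}\label{eq:reduction}
\big|\RDAD(x;f,m)-\RDAD(x;\tilde f,m)\big|
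\le\Big(\frac1m\int_0^m|Q-\tilde Q|^r\Big)^{1/r}
\le m^{-1/r}\|Y-\tilde Y\|_r.
\end{equation}
It remains to bound $\|Y-Z\|_r$ and $\|Z-\tilde Y\|_r$.

Since $f^{1/D}$ is bounded by $L$ and $L$-Lipschitz, $|Y-Z|\le L\,w(\tilde X)\,|X-\tilde X|$. By H\"older's inequality with $1/u=1/r-1/p>0$,
\begin{equation}\label{eq:move}
\|Y-Z\|_r\le L\,\|w(\tilde X)\|_u\,\|X-\tilde X\|_p.
\end{equation}

Next, for $t\ge0$,
\begin{equation}\label{eq:root}
|t^{1/D}-1|\le|t^\gamma-1|\le|t-1|^\gamma,
\end{equation}
because $t^{1/D}$ lies between $1$ and $t^\gamma$, and $t\mapsto t^\gamma$ is subadditive. Apply this to $t=f(\tilde X)/\tilde f(\tilde X)$, which is defined almost surely. Since $|Z-\tilde Y|=\tilde Y\,|t^{1/D}-1|$, we get
\begin{equation}\label{eq:weight}
\|Z-\tilde Y\|_r\le\|f-\tilde f\|_\infty^{\gamma}\Big(\int_{\R^D}w^r\tilde f^{\,\theta}\Big)^{1/r},
\qquad\text{where }\theta=1+\frac rD-r\gamma\in(0,1].
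\end{equation}
Let $N=(r+D+1)/\theta$. As $w\ge1$, and $s^\theta\le1+s$ for $s\ge0$,
\begin{equation}\label{eq:power}
\int w^r\tilde f^{\,\theta}=\int w^{-D-1}\,(w^N\tilde f)^\theta\le\int w^{-D-1}+E\big[w(\tilde X)^N\big].
\end{equation}
The integral of $w^{-D-1}$ is a finite constant depending only on $D$. Each moment of $w(\tilde X)\le1+|x|+|\tilde X|$ is bounded in terms of $K$ and the corresponding moment of $\tilde f$. Substitute the sum of \eqref{eq:move} and \eqref{eq:weight} into \eqref{eq:reduction}, and take the infimum over couplings.
\end{proof}

The lemma and its proof are classical.

\begin{lemma}\label{lem:quantile}
Let $Y$ and $\tilde Y$ be real random variables on one probability space, with quantile functions $Q$ and $\tilde Q$. For $2\le r<\infty$, we have $\int_0^1|Q-\tilde Q|^r\le E|Y-\tilde Y|^r$.
\end{lemma}

\begin{proof}
By \eqref{eq:inverse}, for all real $s$ and $t$,
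\[
\mathrm{Leb}\{q:\tilde Q(q)\le s,\ Q(q)>t\}=\big(P(\tilde Y\le s)-P(Y\le t)\big)_+\le P(\tilde Y\le s,\ Y>t).
\]
Integrate over $s<t$ against $r(r-1)(t-s)^{r-2}\,ds\,dt$. This measure gives the triangle $\{b\le s<t<a\}$ the mass $(a-b)_+^r$, so Tonelli's theorem yields $\int_0^1(Q-\tilde Q)_+^r\le E(Y-\tilde Y)_+^r$. Exchange $Y$ and $\tilde Y$, and add.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:original}]
We have
\[
\gamma_0<\frac{D+r+2}{(D+1)(r+1)}=\frac1{D+1}+\frac1{r+1}<\min\Big(1,\ \frac1D+\frac1r\Big).
\]
Hence Theorem \ref{thm:stability} applies with $\gamma=\max(\gamma_0,1/D)$, and $\|f-\tilde f\|_\infty^{\gamma}\le\|f-\tilde f\|_\infty^{\gamma_0}$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:sharp} and Theorem \ref{thm:persistence}}

Both proofs use two immediate consequences of Definition \ref{def:rdad}. For $b\ge0$,
\begin{align}
P(Y\le b)\ge m&\quad\Longrightarrow\quad\RDAD(x;f,m)\le b,\label{eq:upper}\\
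P(Y<b)\le m/2&\quad\Longrightarrow\quad\RDAD(x;f,m)\ge b/\sqrt2.\label{eq:lower}
\end{align}
Indeed, $Q\le b$ on $(0,m]$ in the first case, and $Q\ge b$ on $(m/2,m]$ in the second.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We compress the tail of a radial density into thin stripes, which raises the weight while hardly moving the mass. Let $\chi(s)=\min(1,(s-1)_+)$, and let $X$ have the density $f$ given by $f(y)^{1/D}=c\,\chi(|y|)e^{-|y|}$, where $c$ is a normalizing constant. Then $f^{1/D}$ is bounded and Lipschitz, and all moments of $f$ are finite. At $x=0$ we have $Y=h(|X|)$, where $h(s)=c\,\chi(s)\,se^{-s}$ decreases on $[2,\infty)$.

Let $T$ be large, and put $\lambda=e^{2D}$ and $\eta=(\lambda-1)c^De^{-DT}$. Rotation in the first two coordinates partitions $\{|y|>T\}$, up to a null set, into circles. Starting from angle $0$, cut each circle into $\lceil2\pi|y|/\eta\rceil$ equal arcs, and shrink each arc toward its initial point by the factor $1/\lambda$ in angle. Leave $\{|y|\le T\}$ fixed, and let $\tilde X$ be the image of $X$. Then $|\tilde X|=|X|$ and $|\tilde X-X|\le\eta$. On $\{|y|>T\}$, the density $\tilde f$ of $\tilde X$ is $\lambda f$ on the shrunken arcs and $0$ elsewhere. Thus $\tilde f$ has the same moments as $f$, and
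\[
W_\infty(f,\tilde f)\le\eta=\|f-\tilde f\|_\infty.
\]
Moreover, $\tilde Y=Y$ if $|X|\le T$, and $\tilde Y=e^2Y$ otherwise.

Take $m=P(|X|>T+1)$, which is of order $T^{D-1}e^{-DT}$. By \eqref{eq:upper}, $\RDAD(0;f,m)\le h(T+1)$. On the other hand, $\tilde Y\ge h(T)$ whenever $2\le|X|\le T+2$. The event $|X|>T+2$ has probability $(e^{-D}+o(1))m$ as $T\to\infty$. If $|X|<2$ and $\tilde Y<h(T)$, then $X$ lies in a shell of width $O(h(T))$ around the unit sphere, and $f(X)\le h(T)^D$. This has probability $O(h(T)^{D+1})=o(m)$. So for large $T$, \eqref{eq:lower} gives $\RDAD(0;\tilde f,m)\ge h(T)/\sqrt2$.

Since $h(T+1)/h(T)\to1/e$, the two RDAD values eventually differ by at least $h(T)/4$. Their difference times $m^{1/r}$ is therefore at least a positive constant times $T\eta^{1/D+1/r}$. As $1/D+1/r\le1$, the bound in question would make it $O(\eta^{1/D+1/r})$, which is impossible as $T\to\infty$.
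\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:persistence}]
If $X\in\Omega$, then $Y\ge g(x)$, so \eqref{eq:lower} gives the lower bound. This half is the argument of \cite{SSYY}.

For the upper bound, choose $i$ attaining the minimum in $g(x)$. The closure of $\Omega_i$ is a connected subset of $\{f\ge t_i\}$, so $\Omega_i$ is closed. Let $z$ be a point of $\Omega_i$ nearest to $x$. Either $z=x$ or $z\in\partial\Omega_i$, and in both cases $f(z)^{1/D}|z-x|=g(x)$. Almost surely on the event in \eqref{eq:local},
\[
Y\le f(X)^{1/D}\big(|z-x|+\rho_m\big)\le a^{1/D}g(x)+\|f\|_\infty^{1/D}\rho_m.
\]
Now apply \eqref{eq:upper}.
\end{proof}

\end{document}
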